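\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hW}{\widehat W}

\title{\bf Minimax Rates of Varying Coefficient\\ Linear Discriminant Analysis for Dynamic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
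\maketitle

\begin{abstract}
In varying coefficient linear discriminant analysis, the class means and the covariance matrix of $p$ features depend on an exposure variable, and Bayes' direction has $s$ nonzero entries of smoothness $d$. This paper determines, up to constant factors, the minimax $L_q$ norm of the squared estimation error and of the excess misclassification risk, for every $1\le q<\infty$, every sample size $n$ and all $2\le s\le p$. The squared $L_2$ estimation error has rate $\min\{1,\,sn^{-2d/(2d+1)}+s\log p/n\}$. This improves the bound of Bao and Liu (2022) by powers of $s$ and $\log p$, and removes their growth condition on $s$. For $q>1$, which includes their criterion for the excess risk, variable selection has a different cost with two regimes. The rates are attained in polynomial time without knowledge of $s$. We also find the exact dependence on the minimal separation of the classes, which may be zero.
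\end{abstract}

\section{Introduction}
Linear discriminant analysis (LDA) is the basic model of binary classification. A label $Y$ equals $1$ or $0$ with equal probability, and the feature vector $X\in\R^p$ is drawn from $\mathcal N(\mu_1,\Sigma)$ or $\mathcal N(\mu_2,\Sigma)$ accordingly. With $\mu=(\mu_1+\mu_2)/2$, the error probability is minimized by Bayes' rule
\[
\psi(x)=\ind\big((x-\mu)^\top\beta^*\ge0\big),\qquad \beta^*=\Sigma^{-1}(\mu_1-\mu_2).
\]

The plug-in version of this rule breaks down when $p$ is large \citep{BL04}. \citet{CL11} and \citet{MZY12} avoided the problem by estimating a sparse $\beta^*$ directly. For an $s$-sparse direction and a signal of constant strength, \citet{CZ19} showed that the minimax excess risk is of order $s\log p/n$ when $\log p\asymp\log(p/s)$.

For dynamic data, $\mu_1,\mu_2,\Sigma$ are functions of an exposure variable $U\in[0,1]$. So are the Bayes risk $R(u)$ and the risk $R_n(u)$ of a trained rule. \citet{JCL20} combined kernel smoothing with linear programming and bounded $R_n-R$ uniformly in $u$. Their lower bound concerns the estimation of the function $R$, which is a different problem from classification. \citet{OWHZ24} used supervised dimension reduction in place of sparsity. The closest work is \citet{BL22}, who estimated a positive multiple $\theta^*(u)$ of $\beta^*(u)$ by a spline group lasso. For smoothness $d\ge1$ and $s=o(n^{(2d-1)/(4d+4)})$, their Theorems 3.3 and 3.4 and Corollary 3.2 state that $\|\hth-\theta^*\|_{L_2}^2$ and $\|R_n-R\|_{L_2}$ are both
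\begin{equation}\label{old}
O_{\Prob}\Big(s^{\frac{2d+2}{2d+1}}\Big(\frac{\log p}{n}\Big)^{\frac{2d}{2d+1}}\Big).
\end{equation}
They noted that the power of $s$ exceeds that of an oracle. We know of no sharper bound in this model.

We find the minimax rates under their model assumptions, for all $d>0$ and with no growth condition. For every $1\le q<\infty$, both $\|\hth-\theta^*\|_{L_{2q}}^2$ and, for separated classes, $\|R_n-R\|_{L_q}$ have minimax expectation of order
\begin{equation}\label{new}
\min\bigg\{1,\ \ sn^{-\frac{2d}{2d+1}}+\min\Big[s\Big(\frac{\log p}{n}\Big)^{\frac{2d+1/q}{2d+1}},\ \Big(\frac{s\log p}{n}\Big)^{\frac1q}\Big]\bigg\}.
\end{equation}
The two losses in \eqref{old} correspond to $q=1$ and $q=2$, and their optimal rates can differ by a power of $n$. For the $L_2$ estimation error, one constrained group lasso is optimal. For the other losses we fit group lassos on a polynomial number of subsets of $[0,1]$ and reconcile the fits in a convex program.

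The two-term form of \eqref{new} at $q=1$ is familiar from regression: see \citet{RWY12} for additive models and \citet{LPGT11} for the group lasso under a restricted eigenvalue condition. \citet{KP15} studied the quadratic minimax risk in sparse varying coefficient regression. They took the predictors independent of the exposure, and for Gaussian predictors required a sample size at least quadratic in $s$. What is new here is the result for discriminant analysis over the whole range of $(n,p,s)$, the rates for $q>1$ and for weak separation, and the procedure that attains them.

Section \ref{sec:method} describes the procedure and Section \ref{sec:theory} states the main results. Section \ref{sec:ext} treats weak separation and the uniform norm, and Section \ref{sec:disc} concludes. The proofs are in the appendices.

\paragraph{Notations.}
We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on $d$, on the fixed bounds $\lambda_0,\lambda_1,D_1,D_2,D,M$ of Section \ref{sec:theory}, on $q$, and on the integer $Q$ of Section \ref{sec:agg}. They never depend on $n,p,s$. Throughout, $n\ge2$, $2\le s\le p$, $\ell=\log(np)$, $t=\lceil d\rceil-1$ and $[L]=\{1,\dots,L\}$. For a vector-valued $f$ on $[0,1]$, $\|f\|_{L_q}$ is the $L_q$ norm of $u\mapsto\|f(u)\|_2$. We put $\|f\|_I^2=\int_I\|f(u)\|_2^2\,du$ and $\Omega(f)=\sum_j\|f_j\|_{L_2}$. A random vector $\xi$ is sub-Gaussian with proxy $\sigma^2$ if $\E e^{v^\top\xi}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$.

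\section{Varying coefficient LDA via local spline fits}\label{sec:method}
Let $Y$ be uniform on $\{0,1\}$ and independent of $U$. Given $U=u$, the law of $X$ is $\mathcal N(\mu_1(u),\Sigma(u))$ when $Y=1$ and $\mathcal N(\mu_2(u),\Sigma(u))$ when $Y=0$. Put $\delta=\mu_1-\mu_2$ and $\Delta^2=\delta^\top\Sigma^{-1}\delta$, so that $R(u)=\Phi(-\Delta(u)/2)$. Let $Z=Y-1/2$ and $W=X-\mu(U)$. As in \citet{BL22}, the target $\theta^*(u)$ minimizes $\E[(Z-\theta^\top W)^2\mid U=u]$. The normal equations are $(\Sigma+\delta\delta^\top/4)\theta^*=\delta/4$, and hence
\begin{equation}\label{target}
\theta^*(u)=\frac{\beta^*(u)}{4+\Delta^2(u)} .
\end{equation}
If the eigenvalues of $\Sigma(u)$ are at least $\lambda_0$, then $\|\theta^*(u)\|_2\le K:=1/(4\sqrt{\lambda_0})$.

\subsection{Approximation of the discriminant direction}
Divide $[0,1]$ into $L$ equal cells $I_1,\dots,I_L$, and let $I_A=\bigcup_{k\in A}I_k$ for $A\subseteq[L]$. Let $\V_L$ be the space of functions that are polynomials of degree at most $t$ on each cell. The rescaled Legendre polynomials of the cells form an orthonormal basis $B(u)$ of $\V_L$, with $\|B(u)\|_2^2\le(t+1)^2L$. Therefore every $f$ with entries in $\V_L$ satisfies
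\begin{equation}\label{inverse}
\sup_{u\in I_k}\|f(u)\|_2\le(t+1)\sqrt L\,\|f\|_{I_k}.
\end{equation}
Let $\tth_L$ be the entrywise $L_2$ projection of $\theta^*$ on $\V_L$. Its $j$th entry vanishes if $\theta^*_j$ does, and it lies in the convex set
\[
\Theta_L=\big\{\theta\in\V_L^p:\ \sqrt L\,\|\theta\|_{I_k}\le K\text{ for all }k\big\}.
\]

\subsection{Data-driven discriminant procedure}
We observe $3n$ independent copies of $(X,U,Y)$, split into subsamples $\I_1,\I_2,\I_3$ of size $n$. Regress each entry of $X$ on $\V_L$ by least squares. Let $\bar\mu_L$ be the fit from $\I_1$ with its entries clipped to $[-D,D]$, where $D$ is the bound in (C3) below. Let $\hmu_L$ be the unclipped fit from $\I_3$. Whenever a minimizer is not unique, we take the one of least $L_2$ norm.

\subsubsection{Local group lasso}
For a nonempty $A\subseteq[L]$ and $\lambda>0$, let $\hth_{L,A}$ minimize
\begin{equation}\label{local}
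\frac1n\sum_{i\in\I_2:\,U_i\in I_A}\Big(Z_i-\theta(U_i)^\top\big(X_i-\bar\mu_L(U_i)\big)\Big)^2+\lambda\,\Omega(\theta)
\end{equation}
over the $\theta\in\Theta_L$ that vanish outside $I_A$. For $A=[L]$ this is the estimator of \citet{BL22}, apart from the basis, the estimate of the mean, and the constraint $\theta\in\Theta_L$.

\subsubsection{Aggregation of local fits}\label{sec:agg}
An $L_2$ bound allows the error to concentrate on a few cells. To prevent this we use many small sets $A$. Fix an integer $Q\ge1$ and put
\[
L_n=\big\lceil n^{\frac1{2d+1}}\big\rceil,\qquad L_n'=\big\lceil (n/\ell)^{\frac1{2d+1}}\big\rceil,\qquad m=\Big\lceil\frac{\ell}{Q+1}\Big\rceil\le\ell .
\]
For each $\nu\in[m]$, cut $[L_n]$ into consecutive blocks of length $N_\nu=\lceil m(m/\nu)^Q\rceil$, the last of which may be shorter. Let $\A_n$ consist of all nonempty sets that, for some $\nu$, have at most $\nu$ elements and lie in one block of the $\nu$th partition. A block contributes at most
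\[
(eN_\nu/\nu)^\nu\le(em/\nu)^{(Q+1)\nu}\le e^{(Q+1)m}\le e^{Q+1}np
\]
sets. Hence $|\A_n|\le e^{Q+1}mL_nnp\lesssim(np)^3$.

Take $\lambda=C_0\sqrt{2\ell/n}$, with $C_0$ from Theorem \ref{thm:local}. Compute the fits $\hth_{L_n,A}$ for $A\in\A_n$, and the coarse fit $\theta^\circ=\sum_{k\le L_n'}\hth_{L_n',\{k\}}$. With $I_k$ denoting the cells for $L=L_n$, define
\begin{align*}
\kappa_1(\theta)&=(n/\ell)^{1/2}\max_{A\in\A_n}\|\theta-\hth_{L_n,A}\|_{I_A},\\
\kappa_2(\theta)&=(n/\ell)^{\frac d{2d+1}}\max_k\sqrt{L_n}\,\|\theta-\theta^\circ\|_{I_k},\qquad
\kappa_3(\theta)=\max_k\sqrt{L_n}\sum_{j=1}^p\|\theta_j\|_{I_k}.
\end{align*}
The final estimator is
\begin{equation}\label{agg}
\hth=\arg\min_{\theta\in\Theta_{L_n}}\max\{\kappa_1(\theta),\kappa_2(\theta),\kappa_3(\theta)\}.
\end{equation}
Each $\kappa_i(\tth_{L_n})$ will be shown to be $O(\sqrt s)$, which is why $s$ need not be known. Problems \eqref{local} and \eqref{agg} are second-order cone programs of polynomial size. Additive errors of $1/n$ in their optimal values only change constants in the proofs, so the procedure runs in polynomial time.

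\subsubsection{Discriminant rule and excess risk}
With $\hmu=\hmu_{L_n}$, we classify by
\begin{equation}\label{rule}
\widehat\psi(x,u)=\ind\big((x-\hmu(u))^\top\hth(u)\ge0\big).
\end{equation}
For any trained rule, $R_n(u)$ is its error probability on a new observation, given the training data and $U=u$. The following bound refines those of \citet{CZ19} and \citet[Proposition 2.1]{BL22}: it needs neither consistency nor a lower bound on $\Delta$. We use the convention $0/0=0$.

\begin{proposition}\label{prop:risk}
Assume (C1) and (C4) below. For arbitrary functions $\hth$ and $\hmu$ and every $u$, the rule \eqref{rule} satisfies
\[
R_n(u)-R(u)\lesssim\frac{\mathsf e^2(u)}{\Delta(u)+\mathsf e(u)},\qquad\text{where}\quad
\mathsf e^2=\|\hth-\theta^*\|_2^2+\big(\hth^\top(\hmu-\mu)\big)^2 .
\]
\end{proposition}

\section{Theoretical results}\label{sec:theory}
For $\Delta_0\in[0,1]$, let $\mathcal P=\mathcal P(p,s,\Delta_0)$ be the set of models that satisfy the following conditions.
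\begin{itemize}
\item[(C1)] The eigenvalues of every $\Sigma(u)$ lie in $[\lambda_0,\lambda_1]$.
\item[(C2)] $U$ has a density with values in $[D_1,D_2]$.
\item[(C3)] Every entry $f$ of $\mu_1$, $\mu_2$ and $\beta^*$ has $|f^{(i)}|\le D$ for $0\le i\le t$, and $|f^{(t)}(u)-f^{(t)}(u')|\le D|u-u'|^{d-t}$.
\item[(C4)] The set $S=\{j:\beta_j^*\not\equiv0\}$ has at most $s$ elements. For all $u$, $\|\delta_S(u)\|_2\le M$ and $\Delta(u)\ge\Delta_0$.
\end{itemize}
The fixed bounds satisfy $0<\lambda_0\le1\le\lambda_1$, $0<D_1\le1\le D_2$, $D\ge1$ and $M\ge2$. These are the conditions of \citet{BL22}, without their restrictions on $d$ and on the growth of $s$. Taking $\Delta_0=0$ removes the separation requirement. Since $\beta_S^*=\Sigma_{SS}^{-1}\delta_S$, the functions $\|\beta^*\|_2$, $\|\delta\|_2$ and $\Delta$ are bounded by constants.

\subsection{Approximation and estimation errors}
Condition (C3) concerns $\beta^*$, while $\theta^*$ involves $\Delta^2$, whose derivatives may grow with $s$. The first result shows that this growth is harmless, even in the uniform norm. Its proof is in Appendix \ref{pf:approx}.

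\begin{theorem}\label{thm:approx}
Under (C1), (C3) and (C4), $\ \sup_u\|\tth_L(u)-\theta^*(u)\|_2\lesssim\sqrt s\,L^{-d}$ for every $L\ge1$.
\end{theorem}

The next theorem, proved in Appendix \ref{pf:local}, bounds the estimation error. A cell contains about $n/L$ observations, and we allow this number to be far smaller than $s\log p$, or even than $\log p$. This causes two difficulties.
\begin{itemize}
\item We cannot rely on a restricted eigenvalue condition. The constraint $\theta\in\Theta_L$ gives a weaker bound, whose remainder is absorbed by the penalty.
\item The residual depends on $X$, and the score is only sub-exponential. We show that it is sub-Gaussian on a single event whose definition involves no union over the $p$ features.
\end{itemize}

\begin{theorem}\label{thm:local}
Assume (C1)--(C4). There are constants $C_0$ and $C$ with the following property. Let $L\le L_n$, let $\A$ be a family of nonempty subsets of $[L]$, and compute each $\hth_{L,A}$ with a deterministic penalty $\lambda_A\ge C_0\sqrt{(|A|+\ell)/n}$. With probability at least $1-C/n-4|\A|(np)^{-4}$,
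\[
\|\hth_{L,A}-\tth_L\|_{I_A}\lesssim\sqrt s\,\Big(\lambda_A+\sqrt{|A|/L}\;L^{-d}\Big)\qquad\text{for all }A\in\A.
\]
\end{theorem}

\begin{remark}
For $A=[L]$, Theorem 3.4 of \citet{BL22} requires, among other terms, $\lambda\gtrsim\sqrt{L\log p/n}+\sqrt s\,L^{-d}$. Here $L$ and $\log p$ are added instead of multiplied, and the approximation error does not enter the penalty.
\end{remark}

The loss is bounded and $\log n\lesssim L_n$, so Theorems \ref{thm:approx} and \ref{thm:local} give the following bound for a single convex program.

\begin{corollary}\label{cor:single}
Under (C1)--(C4), the choice $\lambda=C_0\sqrt{(L_n+\ell)/n}$ gives
\[
\E\|\hth_{L_n,[L_n]}-\theta^*\|_{L_2}^2\lesssim\min\Big\{1,\ sn^{-\frac{2d}{2d+1}}+\frac{s\log p}{n}\Big\}.
\]
\end{corollary}

\subsection{Sparse high-dimensional regime}
Define
\[
a_n=\min\big\{1,sn^{-\frac{2d}{2d+1}}\big\},\qquad b_n=\min\{1,s\ell/n\},\qquad c_n=\min\big\{1,s(\ell/n)^{\frac{2d}{2d+1}}\big\},
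\]
so that $\max\{a_n,b_n\}\le c_n$. Our main theorem is proved in Appendices \ref{pf:upper} and \ref{pf:lower}.

\begin{theorem}\label{thm:main}
Let $d>0$, $1\le q<\infty$ and $\rho_q=a_n+b_n^{1/q}c_n^{1-1/q}$. The following hold for all $n\ge2$ and $2\le s\le p$.
\begin{itemize}
\item[(a)] Uniformly in $\Delta_0\in[0,1]$, $\ \inf_{\hth}\sup_{\mathcal P}\E\|\hth-\theta^*\|_{L_{2q}}^2\asymp\rho_q$.
\item[(b)] For $\Delta_0\in(0,1]$, $\ \inf_{\widehat\psi}\sup_{\mathcal P}\E\|R_n-R\|_{L_q}\asymp\rho_q$, with constants depending also on $\Delta_0$.
\end{itemize}
The infima are over all estimators and all classifiers. The estimator \eqref{agg} and the rule \eqref{rule} attain these rates simultaneously for all $q\le Q$.
\end{theorem}

\begin{remark}
The rate $\rho_q$ has the order \eqref{new}. Indeed, $\ell\asymp\log p$ if $p\ge n$, and if $p<n$ the term $a_n$ dominates by \eqref{dominate} below. For every $q$, \eqref{new} improves on \eqref{old} by a factor of order at least $s^{1/(2d+1)}$. Uniform consistency is possible if and only if $s=o(n^{2d/(2d+1)})$ and $s\log p=o(n)$. For $d=2$, the admissible sparsity grows from $o(n^{1/4})$ to $o(n^{4/5})$.
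\end{remark}

\begin{remark}
The lower bound explains the second term of $\rho_q$. A feature of squared $L_2$ norm about $\ell/n$ cannot be located among the $p$ candidates, and for $q>1$ it does the most harm as a narrow peak. Smoothness limits the height of the peaks when $c_n<1$, and the bound $M$ limits it when $c_n=1$. For example, take $d=1$, $s\asymp n^{1/10}$ and $\log p\asymp n^{1/4}$. Then \eqref{old} equals $n^{-11/30}$ for both losses, while their minimax rates are $\rho_1\asymp n^{-17/30}$ and $\rho_2\asymp n^{-21/40}$.
\end{remark}

\subsection{Classical low-dimensional regime}
When $s=p$, either $a_n=1$ or $p<n$, so $a_n$ always dominates.

\begin{corollary}
For $s=p$ and every $q<\infty$, both minimax risks in Theorem \ref{thm:main} are of order $\min\{1,pn^{-2d/(2d+1)}\}$.
\end{corollary}

This removes the logarithmic factor and the condition $p=o(n^{(2d-1)/(2d+1)})$ from the rates in Section 3.1 of \citet{BL22}.

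\section{Extensions}\label{sec:ext}
\subsection{Weakly separated classes}
Directions proportional to $u$ or to $\sin(4u)$, both used in the simulations of \citet{BL22}, have $\inf_u\Delta(u)=0$. The next result covers such cases, with a rule that does not use $\Delta_0$. For a function $g$, put
\begin{equation}\label{rateg}
\rho_q(g)=g(a_n)+\max_{b_n\le x\le c_n}(b_n/x)^{1/q}g(x).
\end{equation}

\begin{theorem}\label{thm:weak}
Let $1\le q<\infty$ and $g_0(x)=x/(\Delta_0+\sqrt x)$. Uniformly in $n\ge2$, $2\le s\le p$ and $\Delta_0\in[0,1]$,
\[
\inf_{\widehat\psi}\sup_{\mathcal P}\E\|R_n-R\|_{L_q}\asymp\rho_q(g_0),
\]
and the rule \eqref{rule} with $Q\ge q$ attains this rate.
\end{theorem}

For $\Delta_0=0$ the rate is $\sqrt{a_n}+\sqrt{b_n}$ if $q\le2$, and $\sqrt{a_n}+b_n^{1/q}c_n^{1/2-1/q}$ if $q\ge2$.

\subsection{Uniform risk}
\begin{theorem}\label{thm:sup}
Suppose that $p\ge n$. Uniformly in $\Delta_0\in[0,1]$, the minimax values of $\E\|\hth-\theta^*\|_{L_\infty}^2$ and $\E\|R_n-R\|_{L_\infty}$ over $\mathcal P$ are of order $c_n$ and $g_0(c_n)$. They are attained by \eqref{agg}, and by \eqref{rule} with $\hmu=\hmu_{L_n'}$.
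\end{theorem}

For $d=2$ and fixed $\Delta_0>0$, the uniform excess risk is thus of order $\min\{1,s(\log p/n)^{4/5}\}$. Theorem 1 of \citet{JCL20} gives $\sqrt s(\log p/n)^{2/5}$ for $s$-sparse directions. Their result also covers approximate sparsity and varying supports, which ours does not.

\section{Discussion}\label{sec:disc}
We have obtained matching upper and lower bounds for varying coefficient LDA in every $L_q$ norm with $q<\infty$, and in the uniform norm when $p\ge n$. The procedure adapts to $s$ and $\Delta_0$, but its tuning uses $d$ and the fixed bounds in (C1)--(C4). Adaptation to $d$ and the uniform norm for $p<n$ are not treated here. The estimator of Corollary \ref{cor:single} is a single group lasso, whereas \eqref{agg} uses a large, though polynomial, number of fits and has not been studied numerically. It would be useful to know whether a few fits suffice for $q>1$.

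\appendix
\section{Preliminaries}
We can write $W=Z\delta(U)+\Sigma^{1/2}(U)G$, where $G$ is standard normal and independent of $(U,Z)$. Hence, given $U$, the vector $W$ is sub-Gaussian with a constant proxy. Define $T=\beta^*(U)^\top W/\Delta(U)$, with $T=0$ if $\Delta(U)=0$, and $V=1+T^4$. When $\Delta(U)>0$, $T$ is $Z\Delta(U)$ plus a standard normal variable. So each moment of $V$ given $U$ is bounded by a constant.

\subsection{Concentration inequalities}
\begin{lemma}\label{lem:sg}
Let $\xi\in\R^N$ and an event $\mathcal H$ satisfy $\E[e^{v^\top\xi}\ind_{\mathcal H}]\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. Then $\E[e^{\|\xi\|_2^2/(4\sigma^2)}\ind_{\mathcal H}]\le2^{N/2}$, and $\Prob(\|\xi\|_2^2>4\sigma^2(N+x),\ \mathcal H)\le e^{-x}$ for $x\ge0$.
\end{lemma}
\begin{proof}
Integrate the hypothesis over $v\sim\mathcal N(0,\mathrm I_N/(2\sigma^2))$, and apply Markov's inequality.
\end{proof}

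The next lemma combines the symmetrization and contraction inequalities of \citet[Lemma 6.3 and Theorem 4.12]{LT91}.

\begin{lemma}\label{lem:LT}
Let $\xi_i$ be independent random vectors, and let $\sigma_i$ be independent random signs, independent of the $\xi_i$. Let $\phi$ be bounded and $2$-Lipschitz with $\phi(0)=0$, and let $\Psi\ge0$ be convex and increasing on $[0,\infty)$. For a bounded set $F$,
\[
\E\Psi\Big(\sup_{v\in F}\Big|\frac1n\sum_i\big(\phi(v^\top\xi_i)-\E\phi(v^\top\xi_i)\big)\Big|\Big)\le\E\Psi\Big(8\sup_{v\in F}\Big|\frac1n\sum_i\sigma_iv^\top\xi_i\Big|\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:design}
For $L\le L_n$ and a large constant $C$, each of the following events has probability at least $1-O(1/n)$:
\begin{align*}
\G_r&=\Big\{\tfrac12D_1\|f\|_{L_2}^2\le\frac1n\sum_{i\in\I_r}f(U_i)^2\le2D_2\|f\|_{L_2}^2\text{ for all }f\in\V_L\Big\},\qquad r=1,2,3,\\
\mathcal H&=\Big\{\sum_{i\in\I_2:\,U_i\in I_k}V_i\le Cn/L\text{ for all }k\Big\}.
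\end{align*}
\end{lemma}
\begin{proof}
Let $(\zeta_i,U_i)$ be i.i.d., with each conditional moment of $\zeta_i$ given $U_i$ bounded. For a fixed integer $\nu\geq1$, Rosenthal's inequality and (C2) give
\[
\E\Big|\frac Ln\sum_i\big(\zeta_i\ind(U_i\in I_k)-\E[\zeta_i\ind(U_i\in I_k)]\big)\Big|^{2\nu}\lesssim\Big(\frac Ln\Big)^{2\nu}\Big(\Big(\frac nL\Big)^\nu+\frac nL\Big)\lesssim\Big(\frac Ln\Big)^\nu .
\]
Since $L/n\le2n^{-2d/(2d+1)}$, this is $O(n^{-2})$ for large $\nu$. So the deviations in all cells are below any fixed constant with probability $1-O(1/n)$. The choice $\zeta_i=V_i$ gives $\mathcal H$. For $\G_r$, let $L\zeta_i$ be a product of two basis functions of the cell at $U_i$. This suffices because the population Gram matrix is block diagonal, with blocks of size $t+1$ and eigenvalues in $[D_1,D_2]$.
\end{proof}

Taking $f=\ind_{I_A}$ shows that, on $\G_r$, at most $2D_2n|A|/L$ points of $\I_r$ have $U_i\in I_A$.

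\subsection{Estimation error of the mean function}
\begin{lemma}\label{lem:mean}
Condition on exposure values in $\I_r$ for which $\G_r$ holds. The least squares fit of $X$ on $\V_L$ equals $\mu+\chi+\eta$, where $\max_j\sup_u|\chi_j(u)|\lesssim L^{-d}$ and $\eta\in\V_L^p$. For each fixed $v\in\R^p$, the coefficient vector of $v^\top\eta$ is sub-Gaussian with proxy $C\|v\|_2^2/n$.
\end{lemma}
\begin{proof}
Let $\mu+\chi$ be the fit of the values $\mu(U_i)$, and let $\eta$ be the fit of the $W_i$. On each cell, $\mu_j$ is a polynomial, which is fitted exactly, plus a remainder bounded by $CL^{-d}$. Least squares acts cell by cell and contracts the empirical norm. On $\G_r$, the fit of the remainder therefore has $\|\cdot\|_{I_k}^2\lesssim L^{-2d-1}$, and \eqref{inverse} bounds $\chi_j$.

With $\widehat\Gamma=n^{-1}\sum_iB(U_i)B(U_i)^\top$, the coefficient vector of $v^\top\eta$ is $n^{-1}\sum_i\widehat\Gamma^{-1}B(U_i)\,v^\top W_i$. Its inner product with $z$ has proxy $C\|v\|_2^2\,z^\top\widehat\Gamma^{-1}z/n\lesssim\|v\|_2^2\|z\|_2^2/n$.
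\end{proof}

\section{Proofs of main results}
\subsection{Proof of Proposition \ref{prop:risk}}
Fix $u$ and let $\|v\|_\Sigma^2=v^\top\Sigma v$. The opposite rule has risk at least $R$, so $R_n-R\le1-2R\le\Delta$. Since $\Delta$ is bounded, $\|\theta^*\|_\Sigma=\Delta/(4+\Delta^2)\ge2c\sqrt{\lambda_1}\,\Delta$ for a constant $c>0$. If $\mathsf e\ge c\Delta$, then $\Delta\lesssim\mathsf e^2/(\Delta+\mathsf e)$ and we are done.

Suppose that $\mathsf e<c\Delta$. Then $\|\hth\|_\Sigma\ge\|\theta^*\|_\Sigma/2\gtrsim\Delta$. The angle $\alpha$ between $\hth$ and $\theta^*$ in the $\Sigma$ inner product satisfies
\[
2(1-\cos\alpha)=\bigg\|\frac{\hth}{\|\hth\|_\Sigma}-\frac{\theta^*}{\|\theta^*\|_\Sigma}\bigg\|_\Sigma^2\le\frac{4\|\hth-\theta^*\|_\Sigma^2}{\|\theta^*\|_\Sigma^2}\lesssim\frac{\mathsf e^2}{\Delta^2}.
\]
Put $x=\hth^\top\delta/(2\|\hth\|_\Sigma)=(\Delta/2)\cos\alpha$ and $z=\hth^\top(\hmu-\mu)/\|\hth\|_\Sigma$, so that $|z|\lesssim\mathsf e/\Delta$. Then $R_n=F(z)$, where $F(y)=\frac12[\Phi(y-x)+\Phi(-y-x)]$. The function $F$ is even, and $|F''(y)|=\frac12|\Phi''(y-x)-\Phi''(y+x)|\lesssim\Delta$. Hence
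\[
R_n-R=[F(z)-F(0)]+[\Phi(-x)-\Phi(-\Delta/2)]\lesssim\Delta z^2+\Delta(1-\cos\alpha)\lesssim\frac{\mathsf e^2}{\Delta}\lesssim\frac{\mathsf e^2}{\Delta+\mathsf e}.
\]
This proves the proposition.\qed

\subsection{Proof of Theorem \ref{thm:approx}}\label{pf:approx}
Let $h=s^{-1/(2d)}$. If $Lh<1$, then $\sqrt sL^{-d}>1$, and the claim holds because both functions are bounded. Otherwise, enclose a given cell in an interval $[u_0,u_0+h]\subseteq[0,1]$, and set $F(x)=(\beta_S^*,\delta_S)(u_0+hx)$ for $x\in[0,1]$.

In the Euclidean norm, $F$ is bounded and $F^{(t)}$ is $(d-t)$-H\"older with constant $O(\sqrt s\,h^d)=O(1)$. So the Taylor polynomial of degree $t$ of $F$ at any point is bounded on $[0,1]$. All norms on scalar polynomials of degree at most $t$ are equivalent. Applying this in every unit direction gives $\sup_x\|F^{(i)}(x)\|_2\lesssim1$ for $i\le t$.

By the Leibniz and chain rules, bounds on the first $t$ derivatives and on the H\"older constant pass to $\Delta^2=\beta_S^{*\top}\delta_S$, then to $1/(4+\Delta^2)$, and then to $\theta^*$, all viewed as functions of $x$. The constants do not depend on the dimension. The cell has length $1/(Lh)$ in the variable $x$. On it, $\theta^*$ is therefore uniformly within $C(Lh)^{-d}=C\sqrt sL^{-d}$ of a polynomial of degree $t$. The projection reproduces this polynomial, and by \eqref{inverse} it increases uniform norms by a factor of at most $t+1$.\qed

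\subsection{Proof of Theorem \ref{thm:local}}\label{pf:local}
Fix $A$. Write $\lambda=\lambda_A$, $\omega=\sqrt{(|A|+\ell)/n}$ and $\tth=\tth_L\ind_{I_A}$. Let $\V_A$ be the set of functions in $\V_L$ that vanish outside $I_A$. Sums over $i$ run over the $i\in\I_2$ with $U_i\in I_A$. We put $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$ and $\|x\|_n^2=\langle x,x\rangle_n$. Define $\gamma=\mu-\bar\mu_L$, $\hW_i=W_i+\gamma(U_i)$, $(f_v)_i=v(U_i)^\top\hW_i$, and
\[
\epsilon_i=Z_i-\theta^*(U_i)^\top W_i,\qquad r_i=(\theta^*-\tth)(U_i)^\top W_i-\tth(U_i)^\top\gamma(U_i).
\]
Then $Z_i-\tth(U_i)^\top\hW_i=\epsilon_i+r_i$. The following lemma is proved in Appendix \ref{pf:three}.

\begin{lemma}\label{lem:three}
There are constants $c_*,C_1>0$ such that, for every $A$ and every fixed $\Lambda>0$, the probability that $\G_1\cap\G_2\cap\mathcal H$ occurs and one of the following statements fails is at most $4e^{-4\ell}$:
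\begin{itemize}
\item[(i)] $|\langle\epsilon,f_v\rangle_n|\le C_1\omega\,\Omega(v)$ for all $v\in\V_A^p$;
\item[(ii)] $\|r\|_n^2\le C_1s(\omega^2+|A|L^{-2d-1})$;
\item[(iii)] $\|f_v\|_n^2\ge c_*\|v\|_{L_2}^2-C_1\omega\Lambda$ for all $v\in\V_A^p\cap2\Theta_L$ with $\Omega(v)\le\Lambda$.
\end{itemize}
\end{lemma}

Set $C_0=\max\{1,5C_1\}$, $C_2=2C_1+4/c_*$, $\Gamma^2=\lambda^2+|A|L^{-2d-1}$ and $\Lambda=4C_2s\Gamma^2/\lambda$. Suppose that (i)--(iii) hold. We localize by convexity, as in \citet{G08}. Let $v=\alpha(\hth_{L,A}-\tth)$, where $\alpha\in(0,1]$ is the largest value for which $\Omega(v)\le\Lambda$. Then $v\in2\Theta_L$, and the objective \eqref{local} is no larger at $\tth+v$ than at $\tth$. That is,
\[
\|f_v\|_n^2\le2\langle\epsilon+r,f_v\rangle_n+\lambda\big(\Omega(\tth)-\Omega(\tth+v)\big).
\]
Because $\tth$ is supported on $S$, the last bracket is at most $2\sqrt s\|v\|_{L_2}-\Omega(v)$. Using $2\langle r,f_v\rangle_n\le2\|r\|_n^2+\frac12\|f_v\|_n^2$ and (i)--(iii), we get
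\[
\frac{c_*}2\|v\|_{L_2}^2+\lambda\Omega(v)\le2C_1s\Gamma^2+\frac52C_1\omega\Lambda+2\lambda\sqrt s\,\|v\|_{L_2}.
\]
Now $5C_1\omega\le\lambda$ and $2\lambda\sqrt s\|v\|_{L_2}\le c_*\|v\|_{L_2}^2/4+4s\lambda^2/c_*$. Therefore
\[
\frac{c_*}4\|v\|_{L_2}^2+\lambda\Omega(v)\le C_2s\Gamma^2+\frac{\lambda\Lambda}2=\frac34\lambda\Lambda .
\]
Thus $\Omega(v)<\Lambda$, which forces $\alpha=1$, and $\|\hth_{L,A}-\tth\|_{L_2}^2\le12C_2s\Gamma^2/c_*$. The event $\G_1\cap\G_2\cap\mathcal H$ does not depend on $A$. Lemma \ref{lem:design} and a union bound over $\A$ finish the proof.\qed

\subsection{Upper bounds in Theorems \ref{thm:main}, \ref{thm:weak} and \ref{thm:sup}}\label{pf:upper}
In this subsection and the next, $g(x)=x$ for estimation and $g=g_0$ for classification. Note that \eqref{rateg} equals $\rho_q$ when $g(x)=x$, and that $\rho_\infty(g)\asymp g(c_n)$. For fixed $\Delta_0>0$ we have $g_0(x)\asymp x$ on $[0,1]$, so Theorem \ref{thm:main}(b) follows from Theorem \ref{thm:weak}.

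In both cases $g$ is nondecreasing, $g(x)/x$ is nonincreasing, and $g(x)\ge x/2$ on $[0,1]$. In particular $g$ is subadditive, and $g(Cx)\le Cg(x)$ for $C\ge1$. The following deterministic lemma, proved in Appendix \ref{pf:blocks}, is the reason for the choice of $\A_n$.

\begin{lemma}\label{lem:blocks}
Suppose that $a_n,b_n<1$. Let $f$ equal $f_k\in[0,c_n]$ on the $k$th of the $L_n$ cells, and suppose that $\sum_{k\in A}f_k\le ma_n$ for every $A\in\A_n$. Then $\|g\circ f\|_{L_q}\lesssim\rho_q(g)$ for $1\le q\le Q$.
\end{lemma}

All losses are bounded. We may therefore assume $a_n,b_n<1$, which implies $\ell<n$. We may also discard events of probability $O(1/n)$, since $1/n\lesssim g(a_n)$.

\paragraph{Step 1: the direction.}
The argument is an intersection of confidence sets, in the spirit of \citet{GN97}. Write $\tth=\tth_{L_n}$. Apply Theorem \ref{thm:local} to $\A_n$ with $L=L_n$, and to the singletons with $L=L_n'$. In both cases $|A|\le\ell$ and $|A|L^{-2d-1}\le\ell/n$. So, with probability $1-O(1/n)$, all the local errors are $O(\sqrt{s\ell/n})$. We work on this event, on which $\kappa_1(\tth)\lesssim\sqrt s$. By \eqref{inverse} and Theorem \ref{thm:approx},
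\[
\sup_u\|\theta^\circ(u)-\tth(u)\|_2\lesssim\sqrt{sL_n'\ell/n}+\sqrt s\,(L_n')^{-d}+\sqrt s\,L_n^{-d}\lesssim\sqrt s\,(\ell/n)^{\frac d{2d+1}},
\]
so $\kappa_2(\tth)\lesssim\sqrt s$. The Cauchy--Schwarz inequality gives $\kappa_3(\tth)\le K\sqrt s$. By \eqref{agg}, $\kappa_i(\hth)\lesssim\sqrt s$ for $i=1,2,3$.

Put $y_k=L_n\|\hth-\tth\|_{I_k}^2\le4K^2$. The triangle inequality applied to $\kappa_1$ and $\kappa_2$, and \eqref{inverse} applied to $\kappa_3$, give
\begin{equation}\label{three}
\max_{A\in\A_n}\sum_{k\in A}y_k\lesssim\frac{sL_n\ell}{n}\lesssim ma_n,\qquad\max_ky_k\lesssim c_n,\qquad\sup_u\|\hth(u)\|_1\lesssim\sqrt s .
\end{equation}
For $u\in I_k$, \eqref{inverse} and Theorem \ref{thm:approx} give $\|\hth(u)-\theta^*(u)\|_2^2\lesssim y_k+a_n$. Lemma \ref{lem:blocks} with $f_k=y_k/C$ now yields
\begin{equation}\label{dir}
\big\|g\big(\|\hth-\theta^*\|_2^2\big)\big\|_{L_q}\lesssim\rho_q(g)
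\end{equation}
for $q\le Q$. For $q=\infty$, \eqref{dir} follows from the middle bound in \eqref{three}. This proves the upper bounds for estimation.

\paragraph{Step 2: the threshold.}
Let $\Xi=\hth^\top(\hmu-\mu)=\hth^\top\chi+\hth^\top\eta$, with $\chi,\eta$ from Lemma \ref{lem:mean} for $\I_3$. Condition on $\I_1$ and $\I_2$, and on exposure values in $\I_3$ for which $\G_3$ holds. Let $L$ be the number of cells used for $\hmu$. By \eqref{three}, $|\hth^\top\chi|\lesssim\sqrt sL^{-d}$. For each $u$, the variable $\hth(u)^\top\eta(u)$ is sub-Gaussian with proxy $C\|\hth(u)\|_2^2\|B(u)\|_2^2/n\lesssim L/n$.

For $q<\infty$ we have $L=L_n$, so $\E\|\Xi^2\|_{L_q}\le(\int_0^1\E|\Xi(u)|^{2q}du)^{1/q}\lesssim a_n$. Since $g(x)\le g(a_n)(1+x/a_n)$, it follows that $\E\|g(\Xi^2)\|_{L_q}\lesssim g(a_n)$.

For $q=\infty$ we have $L=L_n'$, and we may assume $c_n<1$. The function $\hth^\top\eta$ is a polynomial of degree at most $2t$ on each of at most $2L_n$ intervals. Its supremum is bounded by a constant times its maximum over $2t+1$ equally spaced interior points of each interval. Hence $\E\|\Xi^2\|_{L_\infty}\lesssim s(L_n')^{-2d}+L_n'\ell/n\lesssim c_n$, and as before $\E\|g(\Xi^2)\|_{L_\infty}\lesssim g(c_n)$.

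Proposition \ref{prop:risk} gives $R_n-R\lesssim g_0(\|\hth-\theta^*\|_2^2)+g_0(\Xi^2)$. Together with \eqref{dir}, this proves the upper bounds for classification.\qed

\subsection{Lower bounds in Theorems \ref{thm:main}, \ref{thm:weak} and \ref{thm:sup}}\label{pf:lower}
We use the standard reduction to testing \citep[Chapter 2]{T09}. Take $U$ uniform, $\Sigma=\mathrm I_p$ and $\mu_1=-\mu_2=\beta/2$, so that $\beta^*=\beta$ and $\Delta=\|\beta\|_2$.

\paragraph{Step 1: reduction.}
If $a_n=1$, then $\rho_q(g)\le2g(a_n)$. Suppose next that $a_n<1$ and $p<\max\{n,2^{2d+1}\}$, so that $\ell\lesssim\log n$. The values $x\le a_n$ contribute at most $g(a_n)$ to the maximum in \eqref{rateg}. For $a_n<x\le c_n$,
\begin{equation}\label{dominate}
(b_n/x)^{1/q}g(x)\le\Big(\frac{b_n}{a_n}\Big)^{1/q}\frac{c_n}{a_n}\,g(a_n)\le\big(\ell n^{-\frac1{2d+1}}\big)^{1/q}\ell\,g(a_n)\lesssim g(a_n).
\end{equation}
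The last step also holds for $q=\infty$, because then $n\le p<2^{2d+1}$ and $\ell$ is bounded. In the remaining case, $a_n<1$ and $p\ge\max\{n,2^{2d+1}\}$. Then $p/s\ge p^{1/(2d+1)}\ge2$, and so $\log\lfloor p/s\rfloor\gtrsim\ell$. It thus suffices to prove the lower bound $g(a_n)$ in all cases, and the lower bound $(b_n/x)^{1/q}g(x)$ for each $x\in[b_n,c_n]$ in the remaining case.

\paragraph{Step 2: hypotheses.}
Let $\varphi:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $s'=s-1$, let $e_j$ be the coordinate vectors, and let $\varepsilon\in(0,1)$ be a small constant. For a word $w\in[H]^{s'\times J}$, put
\[
\beta_w(u)=\max\{\Delta_0,\sqrt x\}\,e_1+\varepsilon\sqrt{x/s'}\,\sum_{j=1}^{s'}\sum_{k=1}^J\varphi(u/h-k+1)\,v_{j,w_{jk}} .
\]
We use two choices of the parameters:
\begin{itemize}
\item[(a)] $x=a_n$, $J=L_n$, $h=1/L_n$, $H=2$ and $v_{j,i}=(-1)^ie_{j+1}$;
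\item[(b)] $x\in[b_n,c_n]$, $J=1$, $h=b_n/x$, $H=\lfloor p/s\rfloor$ and $v_{j,i}=e_{1+(j-1)H+i}$.
\end{itemize}
Both satisfy
\begin{equation}\label{budget}
Jh\le1,\qquad x/s\lesssim h^{2d},\qquad nxh\lesssim s\log H .
\end{equation}
This is immediate for (a). For (b), $nxh=nb_n\le s\ell$. If $b_n=1$, then $x=h=1$. Otherwise $x^{2d+1}\le s^{2d+1}(\ell/n)^{2d}=sb_n^{2d}$, which is the middle inequality.

By \eqref{budget}, the bumps have height $O(\varepsilon h^d)$, so (C3) holds for small $\varepsilon$. Each $\beta_w$ has at most $s$ nonzero entries. The function $\Delta(u)$ does not depend on $w$, and it lies between $\max\{\Delta_0,\sqrt x\}$ and $\sqrt2\max\{\Delta_0,\sqrt x\}\le2$. All these models therefore belong to $\mathcal P$.

Let $N=s'J$. A Hamming ball of radius $N/8$ contains at most $(8e)^{N/8}H^{N/8}\le H^{3N/4}$ words. A greedy choice gives a code $\mathcal C$ with $|\mathcal C|\ge H^{N/4}>1$ and pairwise distances above $N/8$. For distinct $w,w'\in\mathcal C$,
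\begin{equation}\label{sep}
\varepsilon^2xJh/8\le\|\beta_w-\beta_{w'}\|_{L_2}^2\le4\varepsilon^2xJh .
\end{equation}
The Kullback--Leibler divergence between the two sample laws is $3n\|\beta_w-\beta_{w'}\|_{L_2}^2/8$. By \eqref{budget}, it is at most $\frac18\log|\mathcal C|$ for small $\varepsilon$. Every test then errs with probability at least $1/5$ under some $w\in\mathcal C$, by Fano's inequality if $|\mathcal C|\ge3$ and by Pinsker's inequality if $|\mathcal C|=2$.

\paragraph{Step 3: separation of the losses.}
Fix an arbitrary estimator or classifier, and let $\mathcal L_w(u)$ be its squared error or excess risk at $u$ under the model $w$. We claim that
\begin{equation}\label{quasi}
\mathcal L_w(u)+\mathcal L_{w'}(u)\gtrsim\frac{g(x)}{x}\,\|\beta_w(u)-\beta_{w'}(u)\|_2^2 .
\end{equation}
Related substitutes for the triangle inequality were used by \citet{ASW13} and \citet{CZ19}. For estimation, \eqref{quasi} follows from \eqref{target}, because $\Delta(u)\le2$ is common to both models.

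For classification, fix $u$, let $\psi$ be the rule and let $\psi_w$ be Bayes' rule. With $G$ standard normal,
\[
\mathcal L_w=e^{-\Delta^2/8}\,\E\big[|\sinh(\beta_w^\top G/2)|\,\ind(\psi(G)\ne\psi_w(G))\big]\gtrsim\E\big[|\beta_w^\top G|\,\ind(\psi(G)\ne\psi_w(G))\big].
\]
Wherever $\psi_w\ne\psi_{w'}$, the rule $\psi$ disagrees with one of them. If $\alpha$ is the angle between $\beta_w$ and $\beta_{w'}$, polar coordinates in their span give
\[
\mathcal L_w+\mathcal L_{w'}\gtrsim\E\big[\min\{|\beta_w^\top G|,|\beta_{w'}^\top G|\}\,\ind(\psi_w(G)\ne\psi_{w'}(G))\big]=\sqrt{2/\pi}\,\Delta\,(1-\cos(\alpha/2)).
\]
Moreover $\|\beta_w-\beta_{w'}\|_2^2=4\Delta^2\sin^2(\alpha/2)\le8\Delta^2(1-\cos(\alpha/2))$ and $1/\Delta\asymp g_0(x)/x$. This proves \eqref{quasi}.

Integrate \eqref{quasi} over $[0,Jh]$, and use \eqref{sep} and H\"older's inequality. For $1\le q\le\infty$ and distinct $w,w'\in\mathcal C$, we obtain
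\[
\|\mathcal L_w\|_{L_q}+\|\mathcal L_{w'}\|_{L_q}\gtrsim(Jh)^{1/q}g(x).
\]
Consider the test that selects a word minimizing $\|\mathcal L_w\|_{L_q}$. Whenever it errs, the true loss is at least half of this bound. By Step 2, the maximal expected loss is $\gtrsim(Jh)^{1/q}g(x)$. This is $g(a_n)$ for (a) and $(b_n/x)^{1/q}g(x)$ for (b).\qed

\section{Deferred proofs}
\subsection{Proof of Lemma \ref{lem:three}}\label{pf:three}
Let $B_A(u)$ be the part of the basis that spans $\V_A$. Its dimension is $N=(t+1)|A|$. Because of the clipping, $|\gamma_j|\le2D$ for all $j$.

\paragraph{Part (i).}
Condition on $\I_1$ and on the exposure values in $\I_2$, and consider one observation. Put $\bar\delta=\delta/\Delta$, with $\bar\delta=0$ if $\Delta=0$, so that $\|\bar\delta\|_2^2\le\lambda_1$. The vector $W^\perp=W-T\bar\delta$ is a linear function of $G$ and is uncorrelated with $\beta^{*\top}\Sigma^{1/2}G$. It is therefore independent of $(Z,T)$, and its law is $\mathcal N(0,\Sigma-\bar\delta\bar\delta^\top)$. By \eqref{target}, $\epsilon=Z-\Delta T/(4+\Delta^2)$, and a direct calculation gives $\E\epsilon=\E[\epsilon T]=0$. Thus
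\[
\epsilon\hW_j=\zeta+\epsilon W_j^\perp,\qquad\zeta=\epsilon(T\bar\delta_j+\gamma_j),\qquad\E\zeta=0,\qquad\epsilon^2+\zeta^2\lesssim V .
\]
We use the inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, as in \citet{BT08}. Integrating over $W^\perp$ first, we obtain for every real $z$
\[
\E\exp\Big(z\epsilon\hW_j-\frac{z^2}2(\lambda_1\epsilon^2+\zeta^2)\Big)\le\E e^{z\zeta-z^2\zeta^2/2}\le e^{z^2\E\zeta^2/2}.
\]
Since $V\ge1$ and $\E\zeta^2\lesssim1$, it follows that $\E\exp(z\epsilon\hW_j-Cz^2V)\le1$.

For $f\in\V_A$, multiply these inequalities over $i$, with $z_i=f(U_i)/n$. On $\mathcal H$, \eqref{inverse} gives $\sum_iz_i^2V_i\lesssim\|f\|_{L_2}^2/n$. Hence $\xi_j=n^{-1}\sum_i\epsilon_i\hW_{ij}B_A(U_i)$ satisfies the hypothesis of Lemma \ref{lem:sg} with $\sigma^2\lesssim1/n$. Take $x=5\ell$ and use $p\le e^\ell$. Then $\max_j\|\xi_j\|_2\lesssim\omega$ on $\mathcal H$, except with probability $e^{-4\ell}$. Finally, $|\langle\epsilon,f_v\rangle_n|\le\Omega(v)\max_j\|\xi_j\|_2$.

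\paragraph{Part (ii).}
Condition on exposure values for which $\G_1\cap\G_2$ holds. By Theorem \ref{thm:approx}, the variables $(\theta^*-\tth)(U_i)^\top W_i$ are independent and sub-Gaussian with proxy $CsL^{-2d}$. There are at most $2D_2n|A|/L$ of them. By Lemma \ref{lem:sg}, except with probability $e^{-4\ell}$,
\[
\frac1n\sum_i\big((\theta^*-\tth)(U_i)^\top W_i\big)^2\lesssim sL^{-2d}\Big(\frac{|A|}L+\frac\ell n\Big).
\]
Clipping does not increase the error of the fitted mean. So, with $\chi,\eta$ from Lemma \ref{lem:mean} for $\I_1$, we have $|\gamma_j|\le|\chi_j|+|\eta_j|$. Since $\tth$ is bounded and supported on $S$, the event $\G_2$ gives
\[
\frac1n\sum_i\big(\tth(U_i)^\top\gamma(U_i)\big)^2\lesssim\sum_{j\in S}\frac1n\sum_i\gamma_j(U_i)^2\lesssim s|A|L^{-2d-1}+\sum_{j\in S}\|\eta_j\|_{I_A}^2 .
\]
By Lemmas \ref{lem:sg} and \ref{lem:mean}, $\max_j\|\eta_j\|_{I_A}\lesssim\omega$ except with probability $e^{-4\ell}$.

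\paragraph{Part (iii).}
This is a small-ball argument in the sense of \citet{M15}. Condition on $\I_1$ and on exposure values in $\I_2$ for which $\G_2$ holds. Let $\phi(y)=\min\{y^2,1\}$. Given also $Y_i$, the variable $(f_v)_i$ is normal with variance at least $\lambda_0\|v(U_i)\|_2^2$. Whatever its mean, its absolute value is at least half its standard deviation with probability at least $1/2$. For $v\in2\Theta_L$ we have $\|v(U_i)\|_2\le2(t+1)K$, and therefore
\[
\frac1n\sum_i\E\phi((f_v)_i)\ge\frac1{2n}\sum_i\min\Big\{\frac{\lambda_0}4\|v(U_i)\|_2^2,\,1\Big\}\ge c_*\|v\|_{L_2}^2 .
\]
Let $\Pi$ be the supremum of $|n^{-1}\sum_i(\phi((f_v)_i)-\E\phi((f_v)_i))|$ over $v\in\V_A^p$ with $\Omega(v)\le\Lambda$. With random signs $\sigma_i$, the vectors $\xi_j'=n^{-1}\sum_i\sigma_i\hW_{ij}B_A(U_i)$ are sub-Gaussian with proxy $\varsigma^2=C/n$, by $\G_2$ and $|\gamma_j|\le2D$. Apply Lemma \ref{lem:LT} to the coefficients of $v$, with $\Psi(y)=\exp(y^2/(256\Lambda^2\varsigma^2))$. Together with Lemma \ref{lem:sg}, it gives
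\[
\E\Psi(\Pi)\le\E\Psi\big(8\Lambda\max_j\|\xi_j'\|_2\big)\le p\,2^{N/2}.
\]
By Markov's inequality, $\Pi\lesssim\Lambda\omega$ except with probability $e^{-4\ell}$. As $y^2\ge\phi(y)$, (iii) follows.\qed

\subsection{Proof of Lemma \ref{lem:blocks}}\label{pf:blocks}
We first show that
\begin{equation}\label{tail}
\int_0^1f\,\ind(f>\tau a_n)\,du\le b_n+2^Qa_n\tau^{-Q}\qquad\text{for all }\tau\ge1 .
\end{equation}
Singletons belong to $\A_n$, so $f\le ma_n$ and we may assume $\tau<m$. Let $\nu=\lceil m/\tau\rceil\le\min\{m,2m/\tau\}$. A block of the $\nu$th partition cannot contain $\nu$ indices with $f_k>\tau a_n$, because they would form a member of $\A_n$ with sum above $ma_n$. So the set of all such indices in a block is either empty or a member of $\A_n$, and its sum is at most $ma_n$. There are at most $1+L_n/N_\nu$ blocks, and $N_\nu\ge m(\tau/2)^Q$. The integral is therefore at most $ma_n/L_n+2^Qa_n\tau^{-Q}$. Since $ma_n/L_n\le s\ell/n=b_n$, this proves \eqref{tail}.

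Let $\tau_*=\max\{1,(a_n/b_n)^{1/Q}\}$. We bound $\int g(f)^q$ on three sets that cover $[0,1]$.

On $\{f\le\max(a_n,b_n)\}$, the integral is at most $g(a_n)^q+g(b_n)^q$.

On $\{f>\max(\tau_*a_n,b_n)\}$, we have $g(f)^q\le f\max_{b_n\le x\le c_n}g(x)^q/x$. By \eqref{tail} at $\tau_*$, the integral is $\lesssim\max_{b_n\le x\le c_n}(b_n/x)g(x)^q$.

The set $\{a_n<f\le\tau_*a_n\}$ is covered by the sets $\{2^ia_n<f\le2^{i+1}a_n\}$ with $i\ge0$ and $2^i<\tau_*$. For these $i$ we have $b_n\le2^{-iQ}a_n$, so by \eqref{tail} the $i$th set has measure $\lesssim2^{-i(Q+1)}$. On it, $g(f)\le2^{i+1}g(a_n)$. Since $q\le Q$, the sum over $i$ is $\lesssim g(a_n)^q$.

Each of the three contributions is $\lesssim\rho_q(g)^q$.\qed

\end{document}
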